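# A Counting Proof of the Robust Remaindering Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiao, Zhang and Xiao state that $N$ real numbers can be recovered within $3\Gamma/4$ from unordered residues modulo $\Gamma M_1,\dots,\Gamma M_L$, provided that the residue errors are below $\Gamma/4$ and the numbers lie in $[0,\Gamma(M_1\cdots M_{\lceil L/N\rceil}-1))$. We prove this theorem by counting points in intervals, with no case analysis of wrong clusterings or wrong folding numbers. On the same dynamic range, every vector consistent with the data matches the true one, coordinate by coordinate, within $\Gamma/2$. As a corollary, the optimal error $\Gamma/4$ is attained without any separation assumption.

## I. Introduction

In 1997, Zhou and Xia studied the detection of several frequencies from undersampled copies of one waveform [2]. A sampler of rate $m$ reveals each frequency only modulo $m$, and it does not reveal which spectral peak belongs to which frequency. Estimation is therefore a Chinese Remainder Theorem (CRT) problem whose residues are unordered and, in practice, noisy.

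**Unordered Residues:** Without noise, Xia obtained a dynamic range from the pigeonhole principle [3]. Among $L$ residues drawn from $N$ numbers, at least $L/N$ come from one number, and CRT identifies it. The range was enlarged in [4], and the argument was carried over to vectors in [5].

**Noisy Residues:** When the moduli share a factor $\Gamma$, a single number tolerates errors below $\Gamma/4$ [6]. The tolerance obtained for two numbers was $\Gamma/8$ [7], and for $N$ numbers it was $\Gamma/(4N)$ [8]. The main theorem of Xiao, Zhang and Xiao [1, Theorem 4] raises it to $\Gamma/4$ for every $N$.

To our knowledge, theirs is the only earlier proof. It treats three cases for the folding numbers, four subcases for the shifts and five patterns of misclassification, and then estimates an average of mixed residues. This places each accepted estimate near *some* true number. The theorem also asserts that estimates and true numbers can be paired *one-to-one*, a point that is not argued there.

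This leaves two questions.

1. Can the case analysis be avoided?
2. Why does a one-to-one pairing exist when the unknowns are close together?

We answer both by comparing two vectors that fit the same data. The pigeonhole step comes from [3], [1], and the search space of our decoder is that of [1]. Counting the deficiency of a set is the idea behind Hall's theorem [9], and our choice of a starting point imitates the cycle lemma [10]. No result of these papers is assumed.

**Organization and Contributions:** Section II sets up the problem and turns the pairing into two counting inequalities. Section III states the main theorem, with $\Gamma/2$ in place of $3\Gamma/4$, together with the decoder and the optimal error bound. Section IV gives consequences for real waveforms, and Section V concludes. The proof of the main theorem is completed in Appendix A.

## II. A Necessary and Sufficient Condition for Pairing

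### A. The Remainder Model

Fix $\Gamma>0$ and pairwise coprime positive integers $M_1<\dots<M_L$. Put

$$m_l=\Gamma M_l,\qquad K=\lceil L/N\rceil,\qquad P=M_1\cdots M_K,\qquad D=\Gamma(P-1).$$

Write $\langle x\rangle_m\in[0,m)$ for the residue of $x$ modulo $m$. For an unknown $\boldsymbol X\in[0,D)^N$, the $l$-th sampler reports the unordered list

$$\mathcal R_l=\{\langle X_i+\Delta_{il}\rangle_{m_l}: i=1,\dots,N\},\qquad |\Delta_{il}|<\Gamma/4 .$$

As in the decoder of [1], each list has $N$ entries, so repetitions are kept. All counts below include multiplicity, and the $X_i$ need not be distinct.

**Definition 1.** A vector $\boldsymbol Y\in[0,D)^N$ is *feasible* if it produces the same lists under some errors of magnitude below $\Gamma/4$.

The data carry no labels, so we sort vectors in ascending order before comparing them.

### B. The Counting Condition

Rescale so that $\Gamma=1$, and let $\boldsymbol Y$ be feasible. Pairing the coordinates that produce the same entry of $\mathcal R_l$ gives, for each $l$, a permutation $\pi_l$ with

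$$\operatorname{dist}\big(Y_{\pi_l(i)}-X_i,\ M_l\mathbb Z\big)<\tfrac12\quad\text{for all } i. \tag{1}$$

We want such a pairing on the real line. Define

$$a(u)=\#\{i:X_i<u\}-\#\{i:Y_i\le u-\tfrac12\},$$

$$b(v)=\#\{i:Y_i<v+\tfrac12\}-\#\{i:X_i\le v\}.$$

**Lemma 1.** *The coordinates of $\boldsymbol X$ and $\boldsymbol Y$ can be paired at distances below $1/2$ if and only if $a\ge0$ and $b\ge0$ everywhere. In that case the ascending order is such a pairing.*

*Proof.* In each definition, a pairing injects the subtracted set into the other set. Conversely, for sorted vectors, $b(X_i)\ge0$ gives $Y_i<X_i+\frac12$, and $a(X_i)\ge0$ gives $Y_i>X_i-\frac12$. ∎

## III. Robust Reconstruction for Complex Waveforms

### A. Error Bound

**Theorem 1.** *Let $\boldsymbol X\in\big[0,\Gamma(\prod_{l=1}^{\lceil L/N\rceil}M_l-1)\big)^N$ and $\max_{i,l}|\Delta_{il}|<\Gamma/4$. Every feasible $\boldsymbol Y$ satisfies $|Y_i-X_i|<\Gamma/2$ for all $i$. In particular, Algorithm 1 returns $\hat{\boldsymbol X}$ with $|\hat X_i-X_i|<\Gamma/2<3\Gamma/4$ for all $i$.*

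We explain the idea with $\Gamma=1$ and give the proof in Appendix A.

Fix $i$. By the pigeonhole principle, some $Y_j$ is the partner of $X_i$ in (1) for $K$ moduli. Only one integer $n$ lies at distance below $1/2$ from $Y_j-X_i$, so all $K$ moduli divide $n$. Since $|n|<P$, we get $n=0$. Thus every $X_i$ is within $1/2$ of some $Y_j$, and conversely. These few lines replace the case analysis of [1].

They do not yet give a pairing. For example, each coordinate of $(0,\,0.2,\,10)$ is close to a coordinate of $(0.1,\,9.9,\,10.1)$, and conversely, but the two vectors cannot be paired. So we apply the same pigeonhole step to an interval that holds too many $X_i$ for the $Y_j$ near it. Two facts make this work.

1. For each modulus, the shortage must be covered by a translate of the interval, by a multiple of that modulus, that has points of $\boldsymbol Y$ to spare.
2. If the interval is chosen suitably, at most $N$ of its integer translates have points to spare.

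### B. Reconstruction Scheme

> **Algorithm 1: Decoding by Feasibility**
>
> **Input:** the moduli and the lists $\mathcal R_1,\dots,\mathcal R_L$.
>
> 1. **Repeat** over all orderings $r_{1l},\dots,r_{Nl}$ of the lists and all bits $\tau_{il}\in\{0,1\}$:
> 2. Put $c_{il}=\langle r_{il}\rangle_\Gamma-\tau_{il}\Gamma$. By CRT, find the least $q_i\ge0$ with $q_i\equiv(r_{il}-c_{il})/\Gamma \pmod{M_l}$ for all $l$.
> 3. Form the intervals $I_i=\{y\in[0,D): |y-q_i\Gamma-c_{il}|<\Gamma/4\text{ for all }l\}$.
> 4. **Until** every $I_i$ is nonempty.
>
> **Output:** the midpoints of the $I_i$, sorted.

Since $q_i\Gamma+c_{il}\equiv r_{il}\pmod{m_l}$, every point of a box $I_1\times\dots\times I_N$ is feasible.

Conversely, let $\boldsymbol Y$ be feasible with errors $\Delta'_{il}$, and order the lists accordingly. Put $q_i=\lfloor Y_i/\Gamma+1/4\rfloor\in[0,P)$. Then $Y_i+\Delta'_{il}-q_i\Gamma$ lies in $(-\Gamma/2,\Gamma)$, so it equals $c_{il}$ for one choice of $\tau_{il}$. With these bits, line 2 returns this $q_i$, and $Y_i\in I_i$.

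The boxes therefore cover exactly the feasible vectors. Since $\boldsymbol X$ is feasible, the search stops and returns a feasible vector. As in [1], the search is exhaustive.

The following corollary removes the separation hypothesis from [1, Corollary 2].

**Corollary 1.** *Under the hypotheses of Theorem 1, there is a decoder with $|\hat X_i-X_i|\le\Gamma/4$ for all $i$. If $D>0$, no smaller constant can be guaranteed.*

## IV. Generalization to Real Waveforms

For a real waveform, each list holds noisy residues of the $2N$ numbers $\pm X_i$, with errors below $\Gamma/4$. Feasibility in a given range is defined as before. A feasible vector is found by trying the finitely many labelings and folding numbers and intersecting intervals. The range considered in [1, Theorems 5 and 6] is

$$D_{\mathrm r}=\Gamma\Big(\frac W2-1\Big),\qquad W=\min_{A\sqcup B=\{1,\dots,K\}}\Big(\prod_{l\in A}M_l+\prod_{l\in B}M_l\Big).$$

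**Theorem 2.** *Let $\boldsymbol X$ and a feasible $\boldsymbol Y$ both lie in the range indicated.*

1. *On $[0,D_{\mathrm r})$, every $X_i$ is at distance below $\Gamma/2$ from some $Y_j$, and conversely. If $N\le2$, or if the $X_i$ are at least $\Gamma$ apart, then $|Y_i-X_i|<\Gamma/2$ for all $i$.*
2. *On $[0,D'/2)$, where $D'=\Gamma(M_1\cdots M_{\lceil L/(2N)\rceil}-1)$, we always have $|Y_i-X_i|<\Gamma/2$ for all $i$.*

Part 1 contains [1, Theorem 5] and the nearest-neighbor form of [1, Theorem 6]. We do not prove a one-to-one pairing on all of $[0,D_{\mathrm r})$ when $N\ge3$ and the frequencies are not separated. Theorem 1 has no such restriction.

## V. Conclusion

The tolerance $\Gamma/4$ for $N$ unordered numbers follows from the noiseless pigeonhole argument, applied to a well-chosen interval. The resulting guarantee is one-to-one and holds for any decoder whose output fits the data. A faster method of finding a feasible vector would therefore need no new error analysis.

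## Appendix A: Proof of Theorem 1

Take $\Gamma=1$, so that $D=P-1$. By Lemma 1, it suffices to show that $a,b\ge0$ whenever $\boldsymbol X,\boldsymbol Y\in[0,D]^N$ satisfy (1).

If $K=1$, then $D=M_1-1$, and $\pi_1$ is already a pairing on the real line. So let $K\ge2$. Note that $L\ge(K-1)N+1$. A nonzero integer in $(-P,P)$ is divisible by at most $K-1$ of the moduli $M_l$, and $P$ is divisible by exactly $K$.

The integer-valued step functions $a$ and $b$ vanish outside $(0,D+\frac12)$ and $(-\frac12,D)$, respectively. Both are lower semicontinuous: the value at any point is at most the values at all sufficiently near points. For $u\le v$, the *surplus* of the interval $[u,v]$ is

$$s(u,v):=a(u)+b(v)=\#\{i:u-\tfrac12<Y_i<v+\tfrac12\}-\#\{i:u\le X_i\le v\}.$$

Call the interval *deficient* if its surplus is negative. We also write $s(u,v)=a(u)+b(v)$ when $u-1<v<u$. It is then nonnegative, since it counts the $Y_i$ in $(u-\frac12,v+\frac12)$ together with the $X_i$ in $(v,u)$.

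For a positive integer $m$, put $a_m(u)=\sum_{n\in m\mathbb Z}a(u+n)$, and define $b_m$ likewise. For all real $u,v$ and all $l$,

$$a_{M_l}(u)+b_{M_l}(v)\ge0, \tag{2}$$

$$a_1(v)+b_1(v)\le N. \tag{3}$$

For (2), periodicity lets us assume $u\le v$. Then (1) injects the points of $\boldsymbol X+M_l\mathbb Z$ in $[u,v]$ into the points of $\boldsymbol Y+M_l\mathbb Z$ in $(u-\frac12,v+\frac12)$. For (3), each $Y_i$ lies in at most one interval $(v+n-\frac12,v+n+\frac12)$.

Finally, the reflection $t\mapsto D-t$ of both vectors preserves (1) and replaces $a(t),b(t)$ by $b(D-t),a(D-t)$. Since $D\equiv-1\pmod{M_1}$, it replaces $a_{M_1}(t),b_{M_1}(t)$ by $b_{M_1}(-1-t),a_{M_1}(-1-t)$. Reflecting if necessary, we may assume:

$$\text{if } a_{M_1}\text{ attains its global minimum in }(-1,0),\text{ then so does } b_{M_1}. \tag{4}$$

Step 1 below is the main argument. Steps 2 and 3 are needed only because of the last half unit of the dynamic range.

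**Step 1: The shortest deficient interval.** Choose $u_0$ minimizing $a_1$. By (3),

$$a_1(u_0)+b_1(w)\le N\quad\text{for every } w. \tag{5}$$

We claim that *no interval with left end in $u_0+\mathbb Z$ is deficient.* Suppose otherwise, and let $[u,v]$ be a shortest one. It exists by semicontinuity, since only finitely many left ends matter for bounded lengths. Then

$$s(u+n,w+n)\ge0\qquad\text{for all } n\in\mathbb Z\text{ and } u-1<w<v. \tag{6}$$

Let $T=\{n\in\mathbb Z: s(u+n,v+n)>0\}$. For $w$ slightly below $v$, semicontinuity, (6) and (5) give

$$|T|\le\sum_{n\in T}s(u+n,v+n)\le\sum_{n\in\mathbb Z}s(u+n,w+n)\le N. \tag{7}$$

By minimality, $v$ is one of the $X_i$, so $0\le v\le D$. Also $u>-1$, since otherwise $[u+1,v]$ would contain the same $X_i$ and be deficient. For $n\in T$, the interval $(u+n-\frac12,v+n+\frac12)$ contains some $Y_j\in[0,D]$. Hence

$$-P<n<P-\tfrac12-u<P+\tfrac12. \tag{8}$$

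Since $s(u,v)<0$, we have $0\notin T$, and (2) shows that every modulus divides an element of $T$. Counting these divisibilities gives

$$(K-1)N+1\le L\le(K-1)|T|+\mathbf 1_{P\in T}. \tag{9}$$

This contradicts (7) unless $P\in T$.

**Step 2: The translate by $P$.** Suppose $P\in T$. Then $u\in(-1,0)$ by (8), and equality holds throughout (7) and (9). So the translate by $P$ has surplus $1$, and each modulus divides exactly one element of $T$. In particular, $P$ is the only multiple of $M_1$ in $T$, whence

$$a_{M_1}(u)+b_{M_1}(v)\le-1+1=0.$$

By (2), $u$ minimizes $a_{M_1}$. By (4), some $w\in(-1,0)$ minimizes $b_{M_1}$. Therefore

$$\sum_{n\in M_1\mathbb Z}s(u+n,w+n)=a_{M_1}(u)+b_{M_1}(w)\le0 .$$

Every term is nonnegative by (6). But the term $n=P$ equals $s(u+P,v+P)=1$, because $b(w+P)=b(v+P)=0$. This contradiction proves the claim.

Taking the left end far to the left in the claim gives $b\ge0$ everywhere. Taking the right end far to the right gives $a\ge0$ on $u_0+\mathbb Z$.

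**Step 3: The remaining values of $a$.** Suppose that $a$ is negative somewhere. By semicontinuity, there is a least $t>u_0$ such that $a(t+n_0)<0$ for some integer $n_0$. Let

$$S=\{n\in\mathbb Z:a(t+n_0+n)>0\}.$$

For $w$ slightly below $t$, we have $a(w+n)\ge\max\{a(t+n),0\}$ for all integers $n$, so $|S|\le a_1(w)$. Since $a$ vanishes outside $(0,D+\frac12)$, the elements of $S$ are nonzero integers in $(-P,P)$. Thus at most $(K-1)a_1(w)$ moduli divide an element of $S$.

Any other modulus $m$ has $a_m(t+n_0)<0$, so $b_m\ge1$ everywhere by (2). Then

$$b_1(w)=\sum_{r=0}^{m-1}b_m(w+r)\ge m.$$

The moduli are distinct positive integers and $b_1(w)\ge0$, so there are at most $b_1(w)$ such moduli. By (3) and $K\ge2$,

$$L\le(K-1)a_1(w)+b_1(w)\le(K-1)N,$$

a contradiction. Hence $a\ge0$ as well, and Lemma 1 completes the proof. ∎

## Appendix B: Proof of Corollary 1

Let $\alpha_i$ and $\beta_i$ be the infimum and supremum of the $i$-th smallest coordinate over all feasible vectors. They are found by listing all nonempty boxes in Algorithm 1. On each box, the two extremes are the $i$-th smallest left endpoint and the $i$-th smallest right endpoint.

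Any feasible vector can play the role of $\boldsymbol X$ in Theorem 1, so $\beta_i-\alpha_i\le\Gamma/2$. Since $X_i\in[\alpha_i,\beta_i]$, the estimate $\hat X_i=(\alpha_i+\beta_i)/2$ has error at most $\Gamma/4$.

If $D>0$, then $D\ge\Gamma$. Take $\boldsymbol X\in[0,\Gamma/2)^N$ and $0<t<\Gamma/4$. Both $(X_i)$ and $(X_i+2t)$ can produce the exact residues of $(X_i+t)$. Every decoder errs by at least $t$ on one of them. ∎

## Appendix C: Proof of Theorem 2

Take $\Gamma=1$.

*Part 1.* We use the sum-and-difference argument of [1, Section V-A]. Fix $x=X_i$. For each $l$, $x$ is at distance below $1/2$ from some $\pm Y_j$ modulo $M_l$. One value $y=Y_j$ serves $K$ moduli. Split these by sign, and let $U$ and $V$ be the products of those using $+y$ and $-y$, respectively.

Suppose $|x-y|\ge\frac12$, so that also $x+y\ge\frac12$. If some modulus uses $+y$, the integer nearest to $x-y$ is a nonzero multiple of $U$. Otherwise $U=1$. In both cases $|x-y|\ge U-\frac12$, and likewise $x+y\ge V-\frac12$. Replacing the $K$ moduli, in order, by $M_1,\dots,M_K$ cannot increase $U+V$. Hence

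$$2\max(x,y)\ge U+V-1\ge W-1>2D_{\mathrm r},$$

a contradiction. The converse follows by symmetry.

For $N\le2$, a bipartite graph on $N+N$ vertices with no isolated vertex has a perfect matching. If the $X_i$ are at least $1$ apart, their neighbors $Y_j$ are distinct. In either case Lemma 1 applies.

*Part 2.* Apply Theorem 1 to the $2N$ numbers $D'/2\pm X_i$ and the feasible vector with coordinates $D'/2\pm Y_i$. Then compare the $N$ largest coordinates. ∎
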